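\documentclass[12pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}

\title{Irradical Nash Equilibria from a Single Quintic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof, with no computer calculations, of the theorem of Orzech and Rinard that for every $n\ge4$ some $n$-player, $2$-action game with payoffs in $\{0,1,2\}$ has a unique Nash equilibrium, which is fully mixed and whose probabilities are all algebraic but inexpressible with radicals. One construction covers all $n\ge4$, and it uses only the payoffs $0$ and $1$.
\end{abstract}

\noindent\emph{Keywords:} Nash equilibrium, algebraic, radicals, win-lose game

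\noindent\emph{2020 MSC:} 91A06, 91A10

\section{Introduction}

A finite $2$-player game with rational payoffs always has a Nash equilibrium (NE) with rational probabilities. With three players, irrational probabilities can be unavoidable \citep{nash1950}. \citet{orzech2025} showed that the probabilities can all be forced to be \emph{irradical}: algebraic, but not obtainable from the rationals by arithmetic and $m$-th roots. Their main result gives for every $n\ge4$ a game with $n$ players and $2$ actions each such that (1) all payoffs lie in $\{0,1,2\}$, (2) there is exactly one NE, (3) it is fully mixed, and (4) each of its probabilities is irradical.

Their proof rests on a $4$-player game and a $5$-player game, from which the larger games are assembled. These two games are solved by case analysis, Gr\"obner bases and root isolation. The resulting polynomials have degrees $6$ and $26$, and their Galois groups are found by computer.

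In this paper we prove the same result with a single family of games $\Gamma_n$, $n\ge4$, whose payoffs lie in $\{0,1\}$ (Theorem~\ref{thm:main}). In the unique NE of $\Gamma_n$, the players choose action $1$ with probabilities
\[
  \tau,\quad \tau^2,\quad \tau^2(1-\tau),\quad \tau,\ \ldots,\ \tau,
\]
where $1/\sqrt\tau$ is a root of the textbook unsolvable quintic $y^5-y-1$.

For example, in $\Gamma_4$ the players $2,3,4,1$ are indifferent exactly when, respectively,
\[
  x_4=x_1,\qquad x_2=x_1x_4,\qquad x_3=(1-x_1)x_2,\qquad 1-2x_2+x_2x_3=0.
\]
Substituting from left to right gives $x_1^5=(1-x_1^2)^2$. Taking square roots turns this into $y^5=y+1$ for $y=1/\sqrt{x_1}$.

The point of the construction is that four short chains of best responses exclude every other NE. The first two show that player $4$ copies player $1$, and they work equally well when player $4$ is followed by a line of further players. For this reason neither $n=5$ nor $n\ge6$ needs a separate argument. The only outside results we use are standard facts of Galois theory, stated in Section~\ref{sec:algebra}.

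Several earlier results are related to ours. The closest, after the paper above, is by \citet{orzech2026}. For every $n\ge4$ they obtain a $2$-action game with a unique NE whose probabilities have degree equal to the $n$-th derangement number and full symmetric Galois group. Their proof uses mixed volumes, a monodromy theorem of Esterov and Hilbert irreducibility. It yields integer payoffs but no bound on them, so it does not give property~(1).

The ingredients of our construction also have precedents. Encoding algebraic numbers in equilibria goes back to \citet{bubelis1979}. \citet{datta2003} builds powers of a probability from indifference equations, as we do, but considers only fully mixed NEs. Gadgets that copy or multiply probabilities in every NE appear in \citet{daskalakis2009} and \citet{vigeral2016}, and \citet{orzech2025} use a copying gadget to add two players at a time. These gadgets spend an auxiliary player on each operation. In $\Gamma_n$ each player both carries a value and enforces an equation, which is why four players suffice. The way best responses travel along our line of players is familiar from the cyclic matching pennies game of \citet{jordan1993}, and it is also used in \citet[Proposition~3.4]{orzech2026}.

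Finally, \citet[Proposition~4.2]{bilo2019} give a $2\times2\times3$ game with payoffs in $\{0,1\}$ whose only NE is irrational, and \citet[Appendix~G]{tewolde2023} use the real root of $y^5-y-1$ to obtain an irradical solution of a single-player game with imperfect recall.

\paragraph{Paper organization} Section~\ref{sec:defs} fixes the notation and recalls the algebra we need. Section~\ref{sec:main} defines $\Gamma_n$ and proves the theorem.

\section{Setup and lemmas}\label{sec:defs}

Each player $i\in\{1,\ldots,n\}$ chooses an action $a_i\in\{0,1\}$. A mixed profile is a point $x\in[0,1]^n$, where $x_i$ is the probability that $a_i=1$ and the players randomize independently. It is \emph{fully mixed} if $x\in(0,1)^n$. Let $f_i=f_i(x_{-i})$ be the expected payoff of player $i$ from action $1$ minus the expected payoff from action $0$. By the definition of a best response, $x$ is a NE if and only if for every $i$,
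\begin{equation}\label{eq:ne}
  f_i>0~\Rightarrow~x_i=1\qquad\text{and}\qquad f_i<0~\Rightarrow~x_i=0.
\end{equation}
In particular, in a NE we have $f_i\le0$ if $x_i=0$, $f_i\ge0$ if $x_i=1$, and $f_i=0$ if $0<x_i<1$.

\subsection{Algebra background}\label{sec:algebra}

The \emph{radical} numbers form the smallest subfield of $\mathbb{C}$ that is closed under taking $m$-th roots for all $m\ge2$. An algebraic number that is not radical is \emph{irradical}. We use three classical facts \citep[see][]{lang2002}.
\begin{enumerate}
  \item (Galois) If an irreducible $P\in\Q[y]$ has a radical root, then the Galois group of $P$ is solvable.
  \item (Dedekind) Let $P\in\Z[y]$ be monic. If modulo some prime $P$ is a product of distinct monic irreducible polynomials of degrees $d_1,\ldots,d_k$, then some element of its Galois group permutes its roots in cycles of lengths $d_1,\ldots,d_k$.
  \item The group $S_5$ is not solvable, and it is generated by any $5$-cycle together with any transposition.
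\end{enumerate}
The next lemma is a standard example \citep[Chapter~VI, \S2]{lang2002}. We include the usual proof.

\begin{lemma}\label{lmm:quintic}
  The roots of $P=y^5-y-1$ are irradical.
\end{lemma}
\begin{proof}
  If $\alpha$ is a root of $P$ in an algebraic closure of $\F_5$, then the Frobenius map sends $\alpha$ to $\alpha^5=\alpha+1$, so $\alpha$ has five distinct conjugates. Thus $P$ is irreducible modulo $5$, hence over $\Q$, and its Galois group contains a $5$-cycle. Modulo $2$, the irreducible factors of $P$ are $y^2+y+1$ and $y^3+y^2+1$. So the group also contains an element with cycle lengths $2,3$, whose cube is a transposition. The group is therefore $S_5$, which is not solvable.
\end{proof}

\section{Four players and up}\label{sec:main}

For $n\ge4$, define the $n$-player game $\Gamma_n$ as follows. The last row is absent when $n=4$.
\begin{figure}[H]
\centering
\[
  \begin{array}{|c|c|c|}
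    \hline
    \text{player}&\text{payoff from action }1&\text{payoff from action }0\\
    \hline
    1&1-a_2&a_2(1-a_3)\\
    2&a_1&a_n\\
    3&a_1a_n&a_2\\
    4&(1-a_1)a_2&a_3\\
    i=5,\ldots,n&a_{i-1}&a_1\\
    \hline
  \end{array}
\]
\caption{The game $\Gamma_n$}
\label{fig:game}
\end{figure}
Each row involves only the actions of the other players, and every payoff is $0$ or $1$.

The function $(1-t^2)^2-t^5$ decreases strictly from $1$ to $-1$ on $[0,1]$. Let $\tau\approx0.734$ be its unique zero in $(0,1)$.

\begin{theorem}\label{thm:main}
  For every $n\ge4$, the game $\Gamma_n$ has exactly one NE, namely
  \begin{equation}\label{eq:solution}
    x_1=\tau,\qquad x_2=\tau^2,\qquad x_3=\tau^2(1-\tau),\qquad x_4=\cdots=x_n=\tau.
  \end{equation}
  It is fully mixed, and $x_i$ and $1-x_i$ are irradical for every $i$.
\end{theorem}

\begin{proof}
  Taking expectations in Figure~\ref{fig:game} gives
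  \begin{gather*}
    f_1=1-2x_2+x_2x_3,\qquad f_2=x_1-x_n,\qquad f_3=x_1x_n-x_2,\\
    f_4=(1-x_1)x_2-x_3,\qquad f_i=x_{i-1}-x_1\quad(5\le i\le n).
  \end{gather*}
  The profile~\eqref{eq:solution} is fully mixed. At this profile $f_2=\cdots=f_n=0$ and $f_1=(1-\tau^2)^2-\tau^5=0$, so it is a NE.

  Now let $x$ be any NE. We apply~\eqref{eq:ne} to exclude four cases.

  \paragraph{Case 1: $x_j>x_1$ for some $j\ge4$.} If $j<n$ then $f_{j+1}>0$, so $x_{j+1}=1\ge x_j>x_1$. By induction $x_n>x_1$. Then $f_2<0$, so $x_2=0$, so $f_1=1$, so $x_1=1$. This contradicts $x_n>x_1$.

  \paragraph{Case 2: $x_j<x_1$ for some $j\ge4$.} If $j<n$ then $f_{j+1}<0$, so $x_{j+1}=0\le x_j<x_1$. By induction $x_n<x_1$. Then $f_2>0$, so $x_2=1$, so $f_3=x_1x_n-1<0$, so $x_3=0$, so $f_1=-1$, so $x_1=0$. This contradicts $x_n<x_1$.

  \medskip
  Hence $x_1,x_4,\ldots,x_n$ have a common value $t$.

  \paragraph{Case 3: $t=0$.} Then $f_1\le0$, so $x_2>0$, so $f_3=-x_2<0$, so $x_3=0$, so $f_4=x_2>0$, so $x_4=1$. This contradicts $t=0$.

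  \paragraph{Case 4: $t=1$.} Then $f_4=-x_3\ge0$, so $x_3=0$, so $f_3=1-x_2\le0$, so $x_2=1$, so $f_1=-1$, so $x_1=0$. This contradicts $t=1$.

  \bigskip

  Thus $0<t<1$, and so $f_1=f_4=0$. From $f_1=0$ we get $x_2>0$, and then $f_4=0$ gives $x_3=(1-t)x_2\in(0,1)$. Therefore $f_3=0$, that is, $x_2=t^2$. Now
  \[
    0=f_1=1-2t^2+t^4(1-t)=(1-t^2)^2-t^5,
  \]
  so $t=\tau$ and $x$ is the profile~\eqref{eq:solution}.

  It remains to prove irradicality. All the probabilities lie in $\Q(\tau)$, so they are algebraic. Let $\theta=1/\sqrt\tau$. Taking positive square roots in $\tau^5=(1-\tau^2)^2$ gives $\theta^{-5}=1-\theta^{-4}$, that is, $\theta^5-\theta-1=0$. By Lemma~\ref{lmm:quintic}, $\theta$ is irradical. Since $f_1=0$ says that $2-x_3=1/x_2$, we have
  \[
    \theta^4=\frac1{x_2}=2-x_3=\frac1{x_i^2}\qquad(i\ne2,3).
  \]
  If any one of $x_1,\ldots,x_n,1-x_1,\ldots,1-x_n$ were radical, then $\theta^4$, and hence $\theta$, would be radical. So all of them are irradical.
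\end{proof}

\end{document}
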